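# When Do Fewer Updates Improve Real-time Reconstruction and Remote Actuation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver tracks a stationary finite-state source over an erasure channel by holding the last sample it decoded. We ask when it is better off with fewer updates, even though updates are free. We first consider randomized stationary sampling over a memoryless channel. The cost of actuation error is nonincreasing in the update rate for every stationary source if and only if the cost matrix is a squared Euclidean distance plus a difference of potentials. We also give an exact criterion for reversible Markov sources on each connected transition graph. For birth-death sources, every cost that grows with the size of the error meets it. We then compare the semantics-aware policy with transmitters that know the future of the source and may send any state. On a memoryless channel with success probability $p_s$, this policy is optimal for every stationary source exactly when $p_s\ge 1/2$ for the reconstruction error, $p_s\ge(\sqrt5-1)/2$ for the average consecutive error, and $p_s\ge\kappa/(1+\kappa)$ for the untruncated memory cost with base $\kappa$. Below the first two thresholds, its worst-case ratio to the optimum is exactly $2(1-p_s)$ and $1/p_s-p_s$, respectively. These values come from one formula, which holds for all renewal channels with log-convex outage tails.

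## I. Introduction

In many remote actuation systems, the actuator works with the most recently delivered state of the monitored process. A delivered update removes the present error, but it also commits the receiver to a value until the next delivery. If the source soon leaves that value and the channel then fails, the update may cost more than it saves.

Salimnejad, Kountouris, and Pappas [1] observe both effects for a two-state source with transition probabilities $p<q$. Under randomized sampling the reconstruction error decreases with the sampling probability, so a sampler that is used at all should spend its whole budget. However, leaving the receiver in the likelier state is better when the rate of delivered updates is below $(q-p)/(1+q-p)$, a number that never exceeds $1/2$. We ask how much of this picture is due to the two-state model. *For which costs and channels can fewer updates help, and by how much?*

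### A. Related work

The cost of actuation error and the semantics-aware policy were introduced in [2]. The work [1] adds the randomized stationary policy, the cost of memory error, and the consecutive error, which is the age of incorrect information of [3]. Monotonicity in the update rate is obtained from closed-form expressions for the symmetric $N$-state chain in [4] and for binary Markov sources in [5]. The authors of [5] note that their reduction of the actuation cost to the reconstruction error is specific to binary sources. In [6], state-dependent sampling is shown to beat the semantics-aware policy for some two-state sources. The works [7]–[9] derive the structure of optimal policies for a known Markov source. Worst-case guarantees with priced, reliable updates appear in page migration [10] and, for a hold tracker, in [11]. Other monotonicity questions for random walks are studied in [12]. To our knowledge, none of these works characterizes the costs for which more updates always help, or determines the largest gain from withholding updates under the metrics of [1].

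Our proofs use several classical ideas. Comparing a held sample with the best prediction is the idea of the Cover–Hart inequality [13], [14]. The quadratic form in Theorem 1 is, up to sign, an energy distance [15], and the connectivity argument follows Fiedler's nodal domain theorem [16]. We also use Schoenberg's embedding criterion [17], Kaluza's sign argument for power series [18], and Rosa's graceful labeling of a path [19].

### B. Contributions

1. For randomized sampling over a memoryless channel, we characterize the cost matrices for which a higher update rate never hurts. We do so for reversible sources on any connected graph and for all stationary sources. The timing-aware metrics have this property for every Markov source.
2. For renewal channels, we find the exact condition under which the semantics-aware policy is optimal for all stationary sources. It covers every cost matrix with positive off-diagonal entries and every nondecreasing positive penalty on the consecutive error.
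3. When that condition fails and the outage tails are log-convex, we bound the loss of the policy. The bound is sharp for all such penalties and for all cost matrices that obey the directed triangle inequality. In these cases two-state Markov sources approach the worst case over all stationary sources.

## II. System Model

The source $X_t$ is a stationary process on $\mathcal X=\{0,\dots,N-1\}$. A *Markov source* is an irreducible chain in steady state on $\mathcal X$ or on a subset of it, with transition matrix $P$ and stationary distribution $\pi$. Let $\Gamma$ be a connected graph on $\mathcal X$. A Markov source on $\mathcal X$ is *reversible on $\Gamma$* if $\pi_iP_{i,j}=\pi_jP_{j,i}$ and, for $i\ne j$, $P_{i,j}>0$ exactly when $\{i,j\}$ is an edge. The two source models of [1] are reversible on the complete graph and on the path, respectively.

The channel process $h_t\in\{0,1\}$ is independent of the source. A packet sent in slot $t$ is decoded in that slot if $h_t=1$, and its content becomes the estimate $\hat X_t$. If no packet is decoded, then $\hat X_t=\hat X_{t-1}$.

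Unless stated otherwise, the slots with $h_t=1$ form a stationary renewal process. Thus, given $h_t=1$, the future of the channel is independent of its past. We write
$$p_s=\Pr[h_t=1]>0,\qquad w_k=\Pr[h_1=\dots=h_k=0\mid h_0=1],$$
so that $w_0=1$ and $\sum_{k\ge0}w_k=1/p_s$. The channel is *log-convex* if $w_k^2\le w_{k-1}w_{k+1}$ for all $k\ge1$. Examples are the memoryless channel of [1], where $w_k=(1-p_s)^k$, and the positively correlated on-off Markov channel, where $w_k=ab^{k-1}$ for $k\ge1$ with $a\le b$.

## III. Policies and Performance Metrics

### A. Policies

1. **Randomized stationary (RS):** in each slot, $X_t$ is sent with probability $p_{\alpha^s}$, independently of everything else.
2. **Semantics-aware (SA):** $X_t$ is sent whenever $X_t\ne\hat X_{t-1}$. Hence $\hat X_t=X_t$ whenever $h_t=1$.
3. **Clairvoyant:** when $h_t=1$, the estimate $\hat X_t\in\mathcal X$ may be any function of the entire source path, the channel up to slot $t$, and independent randomness. When $h_t=0$, the estimate is held.

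The third class contains every causal policy with ACK/NACK feedback, including all the policies of [1].

### B. Metrics

1. **Actuation costs:** slot $t$ costs $C_{X_t,\hat X_t}$, where $C_{i,i}=0$ and $C_{i,j}\ge0$.
2. **Timing-aware costs:** the consecutive error is $\Delta_t=(\Delta_{t-1}+1)\mathbf 1(X_t\ne\hat X_t)$, with $\Delta_{-1}=0$. Slot $t$ costs $f(\Delta_t)$, where $0=f(0)<f(1)\le f(2)\le\cdots$.

The reconstruction error $\mathbf 1(X_t\ne\hat X_t)$ is of both kinds. The average consecutive error has $f(k)=k$. The cost of memory error has $f(k)=\kappa^k$ for $k\ge1$, with $\kappa\ge1$. For a policy $\psi$, we denote by $J(\psi)$ the lower limit, as $T\to\infty$, of the expected cost per slot over $[0,T)$.

*Remark.* The first version of [1] evaluates the timing-aware metrics on an auxiliary chain with independent errors, and drops the memory penalty beyond a finite length. We use the actual counter $\Delta_t$ and keep $f$ nondecreasing. A capped penalty $\kappa^{\min(k,n)}$ is allowed.

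## IV. Effect of the Update Rate under Randomized Sampling

In this section the channel is memoryless. The RS policy delivers a sample in each slot with probability $r=p_{\alpha^s}p_s$, and the SA policy produces the estimate corresponding to $r=p_s$. With $s=1-r$, the average actuation cost is
$$\bar C(r)=\sum_{k\ge0}rs^k\gamma(k),\qquad \gamma(k)=\mathbb E\,C_{X_k,X_0}.\tag{1}$$
We call $C$ *rate-monotone* for a class of sources if $\bar C$ is nonincreasing on $(0,1]$ for every source in the class. In that case neither more frequent sampling nor a better channel can raise the cost.

### A. Reversible sources

A *bond* of $\Gamma$ is a partition $(A,B)$ of $\mathcal X$ into two nonempty sets, each of which induces a connected subgraph.

**Theorem 1.** *The matrix $C$ is rate-monotone for the sources reversible on $\Gamma$ if and only if*
$$(\mu-\nu)^{\mathsf T}C(\mu-\nu)\le0\tag{2}$$
*for every bond $(A,B)$ and all probability vectors $\mu$ supported in $A$ and $\nu$ supported in $B$.*

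*Proof.* See Appendix A.

**Corollary 2.** *Let $S=(C+C^{\mathsf T})/2$.*

*(a) On the complete graph, $C$ is rate-monotone for reversible sources if and only if $S_{i,j}=\|u_i-u_j\|^2$ for some points $u_i$ of a Euclidean space.*

*(b) If $S_{i,j}\le S_{i',j'}$ whenever $i'\le i\le j\le j'$, then $C$ is rate-monotone for all birth-death sources, including those with state-dependent transition probabilities. In particular, for these sources the steady-state error $|X_t-\hat X_t|$ is stochastically nonincreasing in $r$.*

*Proof.* See Appendix B.

*Remark.* A single extra transition can change the answer. Let $C_{i,j}=|i-j|^m$ with $m>2$ and $N\ge3$. This cost is rate-monotone on the path. After the edge $\{0,N-1\}$ is added, the set $\{1\}$ is one side of a bond. Taking $\mu$ uniform on $\{0,2\}$ and $\nu$ concentrated at $1$ makes the left side of (2) equal to $2^{m-1}-2>0$.

### B. Arbitrary stationary sources

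Without reversibility, the asymmetry of the cost also matters.

**Theorem 3.** *The matrix $C$ is rate-monotone for all stationary sources if and only if there are points $u_i$ of a Euclidean space and real numbers $z_i$ such that*
$$C_{i,j}=\|u_i-u_j\|^2+z_i-z_j\quad\text{for all }i,j.\tag{3}$$

*Proof.* See Appendix C.

Condition (3) holds for $|i-j|^m$ with $0<m\le2$ [17]. It also holds when $C_{i,j}=a_i+b_j$ for $i\ne j$, where $a_i\ge0$ is the price of missing state $i$ and $b_j\ge0$ is the price of wrongly acting on state $j$. Indeed, take orthogonal $u_i$ with $\|u_i\|^2=(a_i+b_i)/2$, and $z_i=(a_i-b_i)/2$. This covers the reconstruction error and every binary cost.

### C. Timing-aware metrics

For Markov sources, the timing-aware costs need no condition.

**Theorem 4.** *For a Markov source, let $\tau_i(k)=\Pr[X_1\ne i,\dots,X_k\ne i\mid X_0=i]$, with $\tau_i(0)=1$. Under the RS policy, the steady-state consecutive error satisfies*
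$$\Pr[\Delta=k]=\sum_i\pi_i\,\frac{s^k\tau_i(k)}{\sum_{n\ge0}s^n\tau_i(n)},\tag{4}$$
*and it is stochastically nonincreasing in $r$.*

*Proof.* See Appendix D.

## V. Optimality of the Semantics-Aware Policy

We now let the transmitter choose which updates to withhold, and we return to renewal channels. For an actuation cost with positive off-diagonal entries, define
$$\beta=\max_{i\ne j,\ l}\frac{C_{l,i}-C_{l,j}}{C_{i,j}}\ge1.\tag{5}$$
Set $\lambda_k=\beta$ for such a cost, and $\lambda_k=f(k)/f(1)$ for a timing-aware cost. Let
$$F=\sum_{k\ge1}w_k\lambda_k,\qquad \rho=1-p_s+p_sF.\tag{6}$$
The number $F$ compares the harm an update can do during the following outage with the error it removes at once.

**Theorem 5.** *Consider a renewal channel and either a timing-aware cost or an actuation cost with positive off-diagonal entries. Assume $F<\infty$.*

*(a) If $F\le1$, then $J(\mathrm{SA})\le J(\psi)$ for every stationary source and every clairvoyant policy $\psi$.*

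*(b) If $F>1$, there is a Markov source with at most three states on which a causal policy that sends only current samples has strictly smaller cost than SA.*

*(c) If $F>1$ and the channel is log-convex, then $J(\mathrm{SA})\le\rho J(\psi)$ for every stationary source and every clairvoyant policy $\psi$.*

*(d) The factor $\rho$ in (c) is best possible for every timing-aware cost, and for every actuation cost with $C_{l,i}\le C_{l,j}+C_{j,i}$ for all $i,j,l$. It is approached by two-state Markov sources and a policy that delivers a single sample.*

*Proof.* See Appendix E.

Under the directed triangle inequality in (d), which every binary cost satisfies, $\beta=\max_{i\ne j}C_{j,i}/C_{i,j}$. Table I evaluates the theorem.

**Table I.** The SA policy on a memoryless channel.

| Cost | Optimal for all sources iff | Worst-case ratio otherwise |
|---|---|---|
| Reconstruction error, or any metric $C$ | $p_s\ge\frac12$ | $2(1-p_s)$ |
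| Actuation cost | $p_s\ge\frac{\beta}{1+\beta}$ | at most $(1+\beta)(1-p_s)$, with equality under (d) |
| Average consecutive error | $p_s\ge\frac{\sqrt5-1}{2}$ | $\frac1{p_s}-p_s$ |
| Memory cost, $\kappa(1-p_s)<1$ | $p_s\ge\frac{\kappa}{1+\kappa}$ | $(1-p_s)\left(1+\frac{p_s}{1-\kappa(1-p_s)}\right)$ |

*Remark.* For actuation costs $F=\beta(1-p_s)/p_s$, so the first two rows hold unchanged on every log-convex channel, however bursty. If $F=\infty$ for a timing-aware cost, the ratio is unbounded. To see this, cap $f$ at a large level in the example that proves (d). Capping cannot increase $J(\mathrm{SA})$, and it leaves the competitor's cost unchanged.

Theorem 5 also limits the effect studied in Section IV. For suitable metrics, discarding updates at random already achieves the largest possible gain.

**Corollary 6.** *Let $C$ be a metric and the source stationary. For $0<r'<r\le1$, the cost (1) satisfies*
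$$\bar C(r)\le\max\{1,2(1-r)\}\,\bar C(r').$$
*For each $r<1/2$, no smaller factor works for all finite metrics, all reversible sources, and all $r'<r$.*

*Proof.* See Appendix F.

Two further bounds cover channels that are not log-convex and costs with large $\beta$.

**Proposition 7.** *Let the source be stationary.*

*(a) Let $C$ be a metric and $h_t$ any binary process independent of the source. From the first slot with $h_t=1$ up to any fixed horizon, the expected cost of SA is at most twice that of any estimate that changes only when $h_t=1$. This holds even if that estimate depends on the future of both source and channel.*

*(b) If $C_{i,j}=\|u_i-u_j\|^2$ and the channel is memoryless, then $J(\mathrm{SA})\le(2-p_s)J(\psi)$ for every clairvoyant $\psi$.*

*Proof.* See Appendix G.

*Remark.* Log-convexity cannot simply be dropped from Theorem 5(c). Let exactly every third slot be successful, and let a binary source flip with probability $\varepsilon$. In each block of three slots, SA makes $3\varepsilon+O(\varepsilon^2)$ errors on average. A clairvoyant policy that sends the majority value makes $2\varepsilon+O(\varepsilon^2)$. The ratio tends to $3/2$, whereas $\rho=4/3$.

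## VI. Numerical Results

The values below are evaluations of closed-form expressions. Consider the three-state birth-death source of [1], with birth probability $p$ and death probability $q$. Let $C_{0,1}=C_{1,0}=1$ and let all other costs vanish. This cost violates (2) for the bond $(\{0,1\},\{2\})$. With $x=r/(1-r)$ and $Z=p^2+pq+q^2$, equation (1) gives the actuation cost and the reconstruction error as
$$\bar C=\frac{2pq^2(x+q)}{Z\,[x^2+2(p+q)x+Z]},\qquad P_E=\frac{2pq\,[(p+q)x+Z]}{Z\,[x^2+2(p+q)x+Z]}.$$

**Table II.** The RS policy for $p=0.8$ and $q=0.1$.

| $r$ | $0^+$ | 0.1 | 0.2 | 0.4 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|
| $P_E$ | 0.219 | 0.193 | 0.168 | 0.123 | 0.080 | 0.040 | 0.020 |
| $10^3\,\bar C$ | 3.00 | 4.91 | 6.17 | 7.08 | 6.17 | 3.76 | 2.04 |

Between $r=0^+$ and $r=0.4$, the reconstruction error falls while the actuation cost more than doubles. Spending the whole sampling budget can therefore be a poor choice with only three states. For fixed $p$ and $r<1$, the ratio $\bar C(r)/\bar C(0^+)$ diverges as $q\to0$, so Corollary 6 has no analogue for arbitrary costs.

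The simulations in [1] use $p_s=0.922$ and $p_s=0.445$. At the first value, SA minimizes the reconstruction error, the average consecutive error, and the memory cost with $\kappa=2$ for every stationary source. At the second value, the worst-case ratios are $1.11$, $1.802$, and infinite, respectively. By (4), the two-state source with $p=0.01$ and $q=1$ already gives $1.104$ and $1.777$ for the first two.

## VII. Conclusions

We determined when a hold receiver can benefit from fewer updates. For random discarding, the answer depends on the geometry of the cost and on the transition graph of the source. For selective discarding, it depends on the single number $F$. Two cases remain open. For non-reversible Markov sources on $N$ states with asymmetric costs, the condition of Corollary 2(a) is necessary and (3) is sufficient, but we do not have an exact criterion. For costs that violate the directed triangle inequality, we have the exact optimality threshold but in general only upper bounds on the worst-case ratio.

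## Appendix

### A. Proof of Theorem 1

*Sufficiency.* Since $\bar C(1)=0$, it suffices to consider $0<r<1$. Put
$$x=r/s,\qquad L=I-P,\qquad G=(xI+L)^{-1},\qquad D=\operatorname{diag}(\pi).$$
Then $\sum_k rs^kP^k=xG$. Reversibility gives $DG=G^{\mathsf T}D$, so $DG$ is symmetric and $\bar C=\langle xDG,C\rangle$, with the entrywise inner product. Moreover,
$$\frac{d}{dx}(xDG)=DLG^2=G^{\mathsf T}DLG,\qquad DL=\sum_{\{i,j\}\in\Gamma}\pi_iP_{i,j}(e_i-e_j)(e_i-e_j)^{\mathsf T},$$
where the $e_i$ are the standard basis vectors. Therefore
$$\frac{d\bar C}{dx}=\sum_{\{i,j\}\in\Gamma}\pi_iP_{i,j}\,v_{ij}^{\mathsf T}Cv_{ij},\qquad v_{ij}=G^{\mathsf T}(e_i-e_j).\tag{7}$$

Fix an edge and write $v=v_{ij}$. This vector is nonzero, and its entries sum to zero because $G\mathbf 1=\mathbf 1/x$. Hence it has entries of both signs. The vector $\phi=D^{-1}v=GD^{-1}(e_i-e_j)$ has the same signs as $v$ and solves
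$$(xI+L)\phi=e_i/\pi_i-e_j/\pi_j.\tag{8}$$

Let $U$ be a connected component of $\{\phi>0\}$, and let $l$ maximize $\phi$ on $U$. Every neighbor of $l$ either lies in $U$ or has $\phi\le0$. Thus $(L\phi)_l\ge0$, and the left side of (8) is positive at $l$. This forces $l=i$. Every component therefore contains $i$, so $\{\phi>0\}$ is connected. In the same way, $\{\phi<0\}$ is connected.

Since $\Gamma$ is connected, we can add the remaining vertices one at a time, each to a side to which it is adjacent. The result is a bond for which $v$ is a positive multiple of some $\mu-\nu$. By (2), every term in (7) is nonpositive. As $x$ increases with $r$, the cost is nonincreasing in $r$.

*Necessity.* Suppose (2) fails for a bond $(A,B)$. By continuity, we may assume that $\mu$ is positive on $A$ and $\nu$ is positive on $B$. Let $\pi=(\mu+\nu)/2$ and $c=\min_i\pi_i/N$. Set $P_{i,j}=c/\pi_i$ on edges within $A$ or within $B$, and $P_{i,j}=\varepsilon c/\pi_i$ on the other edges. Put the remaining probability on the diagonal. For $0<\varepsilon\le1$, this source is reversible on $\Gamma$ with stationary distribution $\pi$. Call its cost $\bar C_\varepsilon$.

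For a finite irreducible chain, each row of $\sum_krs^kP^k$ tends to the stationary distribution as $r\to0$. Hence $\bar C_\varepsilon(0^+)=\pi^{\mathsf T}C\pi$ for $\varepsilon>0$. For $\varepsilon=0$, the chain started from $\pi$ has the two irreducible classes $A$ and $B$, so
$$\bar C_0(0^+)=\tfrac12\left(\mu^{\mathsf T}C\mu+\nu^{\mathsf T}C\nu\right)=\pi^{\mathsf T}C\pi+\tfrac14(\mu-\nu)^{\mathsf T}C(\mu-\nu)>\pi^{\mathsf T}C\pi.$$
Choose $r>0$ with $\bar C_0(r)>\pi^{\mathsf T}C\pi$. By continuity in $\varepsilon$, we have $\bar C_\varepsilon(r)>\bar C_\varepsilon(0^+)$ for small $\varepsilon>0$. ∎

### B. Proof of Corollary 2

The matrices $C$ and $S$ have the same quadratic form.

(a) Every partition of the complete graph into two nonempty sets is a bond. Thus (2) says that $v^{\mathsf T}Sv\le0$ whenever $\sum_iv_i=0$. Schoenberg's criterion [17] states that a symmetric matrix with zero diagonal has this property exactly when it is a matrix of squared Euclidean distances.

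(b) We have $S_{i,j}=\int_0^\infty\mathbf 1(S_{i,j}>\theta)\,d\theta$, and each indicator matrix inherits the hypothesis. We may therefore assume that $S$ has entries in $\{0,1\}$. A bond of the path has the form $A=\{0,\dots,m\}$, $B=\{m+1,\dots,N-1\}$. Define
$$A'=\{i\in A:S_{i,m}=1\},\qquad B'=\{j\in B:S_{m+1,j}=1\},$$
and put $a=1-\mu(A')$ and $b=1-\nu(B')$.

If $S_{i,i'}=1$ with $i\le i'\le m$, then $i\in A'$. Hence $\mu^{\mathsf T}S\mu\le1-a^2$, and similarly $\nu^{\mathsf T}S\nu\le1-b^2$. For $i\in A$ and $j\in B$, we have $S_{i,j}=1$ whenever $i\in A'$ or $j\in B'$. Hence $\mu^{\mathsf T}S\nu\ge1-ab$. It follows that
$$(\mu-\nu)^{\mathsf T}S(\mu-\nu)\le-(a-b)^2\le0,$$
and Theorem 1 applies. The last claim is the case $C_{i,j}=\mathbf 1(|i-j|\ge k)$, $k\ge1$. ∎

### C. Proof of Theorem 3

*Sufficiency.* By stationarity, the term $z_i-z_j$ contributes nothing to $\gamma(k)$. The autocorrelation $\mathbb E\langle u_{X_0},u_{X_k}\rangle$ is real and positive definite. By Herglotz's theorem it equals $\int\cos(k\omega)\,\sigma(d\omega)$ for a finite positive measure $\sigma$. Thus $\gamma(k)=2\int(1-\cos k\omega)\,\sigma(d\omega)$. With $y=1-\cos\omega$ and $0<s<1$, summing the geometric series gives
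$$\sum_{k\ge0}(1-s)s^k(1-\cos k\omega)=\frac{(1+s)\,y}{(1-s)^2/s+2y}.$$
The numerator is nondecreasing in $s$ and the denominator is decreasing. Integrating against $\sigma$ proves that $\bar C$ is nonincreasing in $r$.

*Necessity.* By Corollary 2(a), the symmetric part of $C$ is $\|u_i-u_j\|^2$. Let $K=(C-C^{\mathsf T})/2$. If $K_{i,j}+K_{j,l}+K_{l,i}=0$ for all triples, then (3) holds with $z_i=K_{i,0}$. Otherwise, there are distinct $i,j,l$ with
$$c_1:=\tfrac13(C_{j,i}+C_{l,j}+C_{i,l})>c_2:=\tfrac13(C_{i,j}+C_{j,l}+C_{l,i}).$$

Let the source cycle through $i,j,l$, spending $n$ slots in each state, with a uniformly random phase. Then $\gamma$ has period $3n$ and interpolates linearly the values $0,c_1,c_2,0$ at $k=0,n,2n,3n$. By (1),
$$\bar C(r)=\frac{\sum_{k=0}^{3n-1}s^k\gamma(k)}{\sum_{k=0}^{3n-1}s^k}.$$
On one period, $\gamma$ is the sum of two symmetric triangular sequences, with totals $nc_1$ and $nc_2$ and centers $n$ and $2n$. Consequently,
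$$\bar C'(0^+)=\frac1{3n}\sum_{k=0}^{3n-1}\Big(\frac{3n-1}2-k\Big)\gamma(k)=\frac{(n-1)c_1-(n+1)c_2}{6}.$$
This is positive for large $n$, so $C$ is not rate-monotone. ∎

### D. Proof of Theorem 4

In steady state, the last delivery occurred $n$ slots ago and carried $i$ with probability $rs^n\pi_i$. Given this, $\Delta=k$ means that $k\le n$, that the source was in $i$ exactly $k$ slots ago, and that it has avoided $i$ since. By the Markov property,
$$\Pr[\hat X=i,\Delta=k]=\sum_{n\ge k}rs^n\pi_i(P^{n-k})_{i,i}\,\tau_i(k)=s^k\tau_i(k)\,\pi_i\sum_{m\ge0}rs^m(P^m)_{i,i}.$$
The last sum does not depend on $k$, and $\Pr[\hat X=i]=\pi_i$. Normalizing gives (4).

Let $Y$ have probabilities proportional to $s^k\tau_i(k)$. For $0<s<1$,
$$s\,\frac{d}{ds}\Pr[Y\ge m]=\operatorname{Cov}\big(Y,\mathbf 1(Y\ge m)\big)\ge0.$$
The mixing weights $\pi_i$ in (4) do not depend on $s$, so the claim follows. ∎

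### E. Proof of Theorem 5

*Step 1: decomposition at successful slots.* For $v\ge t$, let $g_{t,v}(y)$ be the cost of slot $v$ when the receiver holds $y$ throughout $[t,v]$ and the error counter is zero in slot $t-1$. This depends only on $y$ and the source. Define
$$b_t(y)=\sum_{k\ge0}w_k\,g_{t,t+k}(y),\qquad a_t=b_t(X_t).$$
We claim that
$$J(\mathrm{SA})=p_s\,\mathbb E a_0,\qquad J(\psi)\ge p_s\,\mathbb E\min_y b_0(y).\tag{9}$$

Suppose that $t\ge0$ is the last slot up to $v$ with $h_t=1$. Then slot $v$ costs at least $g_{t,v}(\hat X_t)$, since resetting the counter cannot raise the cost. Under SA it costs exactly $g_{t,v}(X_t)$.

Hence the expected cost of slot $v$ under SA is $p_s\sum_{k\le v}w_k\,\mathbb E g_{0,k}(X_0)$, plus the contribution of the event that $[0,v]$ contains no successful slot. That event has probability $p_s\sum_{k>v}w_k$. On it, the cost is at most $\max_{i,j}C_{i,j}$ or $f(v+1)$. Its contribution tends to zero, in the second case because $\sum_kw_kf(k)<\infty$. This proves the equality in (9).

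Under $\psi$, given $h_t=1$, the later channel states are independent of the source path and $\hat X_t$. For fixed $K$, the expected cost over $[0,T)$ is therefore at least
$$\sum_{t=0}^{T-K-1}\mathbb E\Big[\mathbf 1(h_t=1)\sum_{k=0}^Kw_k\,g_{t,t+k}(\hat X_t)\Big]\ge(T-K)\,p_s\,\mathbb E\min_y\sum_{k=0}^Kw_k\,g_{0,k}(y).$$
Divide by $T$, let $T\to\infty$, and then let $K\to\infty$. Since $\mathcal X$ is finite, monotone convergence gives the inequality in (9).

*Step 2: a pathwise inequality.* Fix a source path and a state $y$, and write $g_v=g_{0,v}(y)$. For every $t\ge0$,
$$a_t\le Fg_t+\sum_{k\ge1}w_k\,g_{t+k}.\tag{10}$$

For an actuation cost, (5) gives $C_{X_{t+k},X_t}\le\beta C_{X_t,y}+C_{X_{t+k},y}$, which also holds when $X_t=y$. Multiplying by $w_k$ and summing over $k\ge1$ gives (10).

For a timing-aware cost there are two cases. If $X_t=y$, both receivers hold the same value and both counters are zero in slot $t$, so (10) is an equality. If $X_t\ne y$, then $g_t\ge f(1)$, while $a_t\le\sum_{k\ge1}w_kf(k)=Ff(1)$.

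*Step 3: proof of (a).* If $F\le1$, then (10) with $t=0$ gives $a_0\le b_0(y)$ for all $y$. Now apply (9).

*Step 4: proof of (c).* We average (10) over $t$, with weights chosen so that the right side becomes a multiple of $b_0(y)$. Define $\alpha_0,\alpha_1,\dots$ recursively by
$$F\alpha_v+\sum_{t=0}^{v-1}\alpha_tw_{v-t}=\rho\,w_v,\qquad v\ge0.\tag{11}$$

We first show that $\alpha_v\ge0$, following Kaluza [18]. Since $F>1$, we have $w_1>0$. By log-convexity, all $w_k$ are then positive and $w_{k+1}/w_k$ is nondecreasing. Clearly $\alpha_0>0$. If $\alpha_0,\dots,\alpha_v\ge0$, then
$$\sum_{t=0}^v\alpha_tw_{v+1-t}\le\frac{w_{v+1}}{w_v}\sum_{t=0}^v\alpha_tw_{v-t}\le\rho\,w_{v+1},$$
where the last step uses $w_0=1\le F$ and (11). Equation (11) at $v+1$ now gives $\alpha_{v+1}\ge0$.

Summing (11) over $v$ yields $(F+1/p_s-1)\sum_t\alpha_t=\rho/p_s$. By (6), this means $\sum_t\alpha_t=1$.

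All terms being nonnegative, (10) and (11) give
$$\sum_{t\ge0}\alpha_ta_t\le\sum_{v\ge0}g_v\Big(F\alpha_v+\sum_{t=0}^{v-1}\alpha_tw_{v-t}\Big)=\rho\,b_0(y).$$
The left side does not depend on $y$, so we may minimize over $y$ for each path. By stationarity $\mathbb Ea_t=\mathbb Ea_0$, and hence $\mathbb Ea_0\le\rho\,\mathbb E\min_yb_0(y)$. Now apply (9).

*Step 5: proof of (d).* For an actuation cost obeying the triangle inequality, choose $i\ne j$ with $C_{j,i}=\beta C_{i,j}$ and put $c=C_{i,j}$. For a timing-aware cost, choose any $i\ne j$ and put $c=f(1)$. Take the two-state source with $P_{j,i}=\varepsilon$ and $P_{i,j}=1$, so that $\pi_i=\varepsilon\pi_j$. The policy $\psi$ that delivers $j$ once and then stays silent eventually makes only isolated errors. Its cost is $J(\psi)=\pi_ic$.

Let $k\ge1$. If $X_0=i$, then $X_1=\dots=X_k=j$ with probability $(1-\varepsilon)^{k-1}$, and on this event $g_{0,k}(i)=\lambda_kc$. If $X_0=j$, the first visit to $i$ occurs in slot $k$ with probability $\varepsilon(1-\varepsilon)^{k-1}$, and on this event $g_{0,k}(j)=c$. By (9) and monotone convergence,
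$$\frac{J(\mathrm{SA})}{J(\psi)}\ge p_s\sum_{k\ge1}w_k(1-\varepsilon)^{k-1}(\lambda_k+1)\ \longrightarrow\ p_sF+1-p_s=\rho\qquad(\varepsilon\to0).$$

*Step 6: proof of (b).* Step 5 does not use log-convexity, and $F>1$ implies $\rho>1$. This settles timing-aware costs, as well as actuation costs for which the maximum in (5) is attained with $l=j$. Since $\beta>0$, the maximum is not attained with $l=i$. It remains to treat distinct maximizers $i,j,l$.

Take the source with
$$P_{j,j}=P_{j,i}=\tfrac12,\qquad P_{i,l}=1,\qquad P_{l,j}=\varepsilon,\qquad P_{l,l}=1-\varepsilon.$$
Let $\psi$ follow the SA rule, except that it stays silent when $X_t=i$ and $\hat X_{t-1}=j$. The two estimates differ only from an occurrence of the event $E_t=\{h_t=1,\ X_t=i,\ \hat X_{t-1}=j\}$ under $\psi$ until the next successful slot. Given $E_t$, the expected cost of $\psi$ minus that of SA over this stretch is
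$$C_{i,j}+\sum_{k\ge1}w_k\,\mathbb E\big[C_{X_k,j}-C_{X_k,i}\mid X_0=i\big].$$
By dominated convergence, this tends to $C_{i,j}(1-F)<0$ as $\varepsilon\to0$. Fix $\varepsilon$ so that it is negative.

Let $n$ be a gap between consecutive successful slots that has positive probability. The event $E_t$ occurs if $t-n$ and $t$ are consecutive successful slots, $X_{t-n}=\dots=X_{t-1}=j$, and $X_t=i$. So $\Pr[E_t]$ is bounded away from zero for $t\ge n$. Cutting the stretches at a horizon $T$ changes the expected total by $O\big(\sum_{m\le T}\sum_{k\ge m}w_k\big)=o(T)$. Therefore $J(\psi)<J(\mathrm{SA})$. ∎

### F. Proof of Corollary 6

On a memoryless channel with success probability $r$, the SA policy costs $\bar C(r)$, and the RS policy with $p_{\alpha^s}=r'/r$ costs $\bar C(r')$. A metric has $\beta=1$, so Theorem 5(a) and (c) give the bound.

For sharpness, take $M$ groups of $M$ states. Let distinct states be at distance $2$ within a group and at distance $1$ across groups, which defines a metric. In each slot, let the source move to a uniform state of its own group with probability $1-\varepsilon$, and to a uniform state of $\mathcal X$ otherwise. This source is reversible. As $\varepsilon\to0$, we have $\bar C(r)\to2(1-r)(1-1/M)$. For each $\varepsilon>0$, the limit $\bar C(0^+)$ is the mean distance between two independent uniform states, which is at most $1+1/M$. Choose $M$ large, then $\varepsilon$ small, and then $r'$ small. ∎

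### G. Proof of Proposition 7

(a) Condition on the channel, and cut the horizon into blocks that start at the successful slots. By stationarity, we may take a block to be $\{0,\dots,n-1\}$. On it, SA has expected cost $\sum_{k=1}^{n-1}\gamma(k)$.

List the slots of the block as $(t_1,\dots,t_n)=(0,n-1,1,n-2,\dots)$. Consecutive entries differ in absolute value by $n-1,n-2,\dots,1$, as in the graceful labeling of [19]. Symmetry of $C$, stationarity, and the triangle inequality give
$$\sum_{k=1}^{n-1}\gamma(k)=\mathbb E\sum_{m=1}^{n-1}C_{X_{t_m},X_{t_{m+1}}}\le2\,\mathbb E\min_y\sum_{t=0}^{n-1}C_{X_t,y},$$
because each slot occurs in at most two pairs. The competing estimate is constant on each block, so summing over the blocks proves the claim.

(b) Put $\theta_k=p_s(1-p_s)^k$ and $U_k=u_{X_k}$. A weighted mean squared distance to any point is at least the weighted variance, so
$$p_sb_0(y)=\sum_k\theta_k\|U_k-u_y\|^2\ge\sum_{k<m}\theta_k\theta_m\|U_k-U_m\|^2.$$
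Since $\sum_k\theta_k\theta_{k+n}=\theta_n/(2-p_s)$, the right side has mean $\sum_n\theta_n\gamma(n)/(2-p_s)=J(\mathrm{SA})/(2-p_s)$. The claim follows from (9), whose proof applies to every actuation cost. ∎
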